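# Universal Computation with One Analog Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary-state neural networks with one extra analog neuron (1ANNs) have been regarded as not Turing complete, even for arbitrary real weights. We prove that they are universal. Every Turing machine is simulated offline by a 1ANN whose weights are rational except for one, which is always the constant $\sum_{j\ge0}2^{-2^j}$. Moreover, a single 1ANN with one further, adjustable weight decides every language and simulates Boolean circuits and multitape Turing machines with polylogarithmic slowdown. Hence polynomial-time 1ANNs characterize P/poly, and for real weights the analog neuron hierarchy collapses to one analog neuron. This overturns a published lower bound. Finally, we show that a self-loop weight $w$ of the analog neuron permits universality if and only if $|w|>1$.

**Keywords:** Neural computing · Analog neuron hierarchy · Turing completeness · Nonuniform complexity · Kempner number.

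## 1 Introduction

Recurrent neural networks with the saturated-linear activation function are traditionally classified by their weights. Integer weights give finite automata [7], and rational weights give Turing machines [11]. With real weights, every language can be decided in exponential time, and polynomial time corresponds to P/poly [10]. The constructions behind the last two results keep stacks in several analog neurons, which raises the question of how many such neurons are needed.

To study this question, Šíma introduced binary-state networks with $\alpha$ extra analog units ($\alpha$ANNs). He showed that 3ANNs with rational weights simulate Turing machines in linear time [12], and that online 1ANNs with rational weights accept only context-sensitive languages [14]. In [13, 15], he simulated deterministic pushdown automata by 2ANNs. These two papers also state that no 1ANN with real weights recognizes $\{0^n1^n\mid n\ge1\}$, even offline, and conclude that 1ANNs are not Turing complete. It is asked in [13] whether a 1ANN can accept any non-regular context-free language, or any language that is not context-sensitive.

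In this paper, we prove that one analog neuron already has the full power of analog networks with real weights. Let $w$ be the self-loop weight of the analog unit, and for $|w|>1$ let

$$\kappa(w)=\sum_{j=0}^{\infty}w^{-2^j}.$$

Thus $\kappa(2)=0.81642\ldots$ is Kempner's transcendental number [2]. Our results are as follows.

- Every Turing machine is simulated by a 1ANN whose only irrational weight is $\kappa(2)$ (Theorem 1). This weight carries no information about the machine.
- One fixed 1ANN with an adjustable weight evaluates $n$ gates of any infinite Boolean circuit in $O(n\log^5 n)$ steps (Theorem 2). It therefore decides every language, and every language in P/poly in polynomial time. With polynomial-time computable weights, it simulates $t$ steps of any multitape Turing machine in $O(t\log^6t)$ steps (Corollary 1).
- Both constructions work for every $|w|>1$, whereas for $|w|\le1$ a simple context-free language cannot be accepted in any amount of time (Theorem 3).

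For real weights, this answers both questions of [13] in the strongest form. It also shows that Theorem 1 of [13] is false as stated. We locate the faulty step at the end of Section 4. Our constructions need an irrational weight, and they leave open whether rational 1ANNs are universal.

A single analog neuron multiplies its state by the same factor in every step, so the usual implementation of a stack is not available. We use the neuron as a bank of delay lines instead. Under an expanding self-loop, whatever is added to the low-order digits of the state surfaces later. Adding a lacunary constant thus schedules echoes after $1,2,4,8,\ldots$ rounds. All these echoes are superposed and none can be switched off, so the main task is to compute in spite of their interference.

Computing with delayed signals is an old idea. It has recently been used for a single neuron with feedback delay loops [17], for transformers attending at geometric offsets [4], and for an autoregressive threshold neuron [5]. In those models, the storage of past outputs is supplied from outside, whereas a 1ANN sees only its current state. The idea of encoding a circuit family in a real weight is due to Siegelmann and Sontag [10].

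The paper is organized as follows. Section 2 recalls the model. Section 3 shows how an analog neuron produces echoes. These are used in Section 4 to simulate Turing machines and in Section 5 to simulate circuits efficiently. Section 6 treats the case $|w|\le1$, and Section 7 lists open problems.

## 2 Neural Networks with One Extra Analog Unit

We use the model of [13]. An *$\alpha$ANN* $\mathcal N$ has neurons $1,\dots,s$, real weights $w_{ji}$, and real biases $w_{j0}$, which we count among the weights. It starts in a fixed state $\mathbf y^{(0)}\in\{0,1\}^s$ and evolves by

$$\xi_j^{(t)}=w_{j0}+\sum_{i=1}^s w_{ji}y_i^{(t)},\qquad
y_j^{(t+1)}=\begin{cases}\sigma(\xi_j^{(t)})&\text{for } j\le\alpha,\\ H(\xi_j^{(t)})&\text{for } j>\alpha.\end{cases}$$

Here $\sigma(\xi)=\min(1,\max(0,\xi))$, while $H(\xi)=1$ for $\xi\ge0$ and $H(\xi)=0$ otherwise. In a 1ANN, we write $w=w_{11}$.

The *offline protocol* employs three binary neurons nxt, inp and out. When $y_{\rm nxt}^{(t)}=1$, the network makes a *query*. Then $y_{\rm out}^{(t)}$ is its *verdict* on the prefix read so far, and $y_{\rm inp}^{(t+1)}$ is set to the next input bit. At all other times, inp is set to 0. The network *accepts* $L\subseteq\{0,1\}^*$ if a word of length $n$ belongs to $L$ exactly when, on this word, the $(n+1)$th query occurs and has verdict 1. It *decides* $L$ if, in addition, this query always occurs. The time of this query is the *running time*.

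The other devices in this paper obey the same protocol. In particular, a Turing machine starts on blank tapes and has query states, each labeled with a verdict, in which it receives the next input bit. Such machines decide exactly the recursive languages, since they can store the current prefix and run an ordinary decider on it. One device *simulates* another if both produce the same finite or infinite sequence of verdicts on every infinite input stream. All logarithms are binary.

## 3 One Analog Neuron Produces Echoes

In this section, we isolate the form of memory that an expanding analog neuron provides.

An *echo automaton* $\mathcal A$ has a finite set of states, $m$ *channels*, and a bound $h\ge1$. There is a start state, and some states are query states labeled with verdicts. Given a *program* $\pi=\pi_0\pi_1\ldots\in\{0,\dots,h\}^\omega$, the automaton works in rounds $t=0,1,2,\dots$, in each of which it may *fire* some channels. Let $S_i$ be the set of rounds in which channel $i$ is fired. In round $t$, the automaton receives the vector $\mathbf e(t)=(e_0(t),\dots,e_m(t))$, where

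$$e_0(t)=\pi_t,\qquad e_i(t)=\bigl|\{j\ge0\mid t-2^j\in S_i\}\bigr|\quad\text{for } i=1,\dots,m. \tag{1}$$

If it is in a query state, it also makes a query and receives the next input bit. A transition function maps the current state and the received data to the next state and the set of channels fired in this round.

We call $\pi$ *admissible* if the *echo counts* $e_1(t),\dots,e_m(t)$ never exceed $h$, on any input stream. Note that the automaton learns only how many echoes arrive on each channel. It does not learn their delays.

**Lemma 1.** *Let $|w|>1$ and let $\mathcal A$ be an echo automaton. There are positive integers $g,c$ and a 1ANN $\mathcal N(\gamma)$ with self-loop weight $w$, one weight $\kappa(w)$, one adjustable weight $\gamma$, and all other weights in $\mathbb Q(w)$, such that the following holds. For every admissible program $\pi$ and*

$$\gamma=\frac w2+w^{-2g}\sum_{u=0}^\infty\pi_u w^{-cu}, \tag{2}$$

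*the network $\mathcal N(\gamma)$ simulates $\mathcal A$ with program $\pi$, using $c$ steps per round.*

*Proof.* Choose an even $g\ge4$ such that $b=w^g\ge4h+1$. Choose a power of two $c\ge g(m+2)$, and put $B=w^c\ge b^{m+2}$. We encode $\mathbf e\in\{0,\dots,h\}^{m+1}$ by the *digit*

$$d(\mathbf e)=\sum_{i=0}^m e_i\,b^{-(i+2)}.$$

Then $0\le d(\mathbf e)\le h/(b(b-1))\le1/(4b)$. Since $h\le b-1$, the digits of distinct vectors differ by at least $b^{-(m+2)}\ge1/B$.

Fix an input stream. For $u\ge t$, let $\mathbf e^t(u)$ be defined as in (1), but counting only the firings in rounds before $t$. Thus $\mathbf e^t(u)\le\mathbf e(u)$ componentwise, and $\mathbf e^t(t)=\mathbf e(t)$. Put

$$Z_t=\sum_{u\ge t}d(\mathbf e^t(u))\,B^{t-u}.$$

By admissibility,

$$0\le Z_t\le\frac1{2b},\qquad 0\le Z_t-d(\mathbf e(t))\le\frac1{4b(B-1)}<\frac1B. \tag{3}$$

Hence $d(\mathbf e(t))$ is the largest digit not exceeding $Z_t$.

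Round $t$ is simulated by a *macrostep*, whose step $k\in\{0,\dots,c\}$ is the time instant $1+ct+k$. Let $z_{t,k}$ be the value of $y_1-\frac12$ at this instant. We maintain the invariant $z_{t,0}=Z_t$.

The analog unit has bias $(1-w)/2$. As long as it does not saturate, each step therefore multiplies $z$ by $w$ and adds the weights from the active binary neurons. It starts at $y_1^{(0)}=0$ and has the following incoming connections from binary neurons.

- A neuron init, active only at time 0, is connected with weight $\gamma$. By (2), this gives $z_{0,0}=Z_0$.
- For each digit $d$, an *eraser* is connected with weight $-bd$.
- Two *emitters*, always active together, are connected with weights $\kappa(w)$ and $-\sum_{j:\,2^j<c}w^{-2^j}$. Since $c$ is a power of two, their total weight is $\kappa'=\sum_{j\ge0}B^{-2^j}$.

For each digit $d$, a binary *comparator* computes $H(y_1-\frac12-d)$. The binary neurons follow the schedule in Table 1.

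**Table 1.** The macrostep simulating round $t$. Erasers and emitters are inactive except as listed.

| Step | Activity |
|---|---|
| $0$ | The state of $\mathcal A$ is stored, and nxt and out have the values it prescribes. |
| $1$ | The comparators determine $\mathbf e(t)$ by (3), and inp holds the requested bit. |
| $2,\ 3$ | The transition function is evaluated. |
| $g-1$ | The eraser of $d(\mathbf e(t))$ is active. |
| $g(i+2)-1$, for $1\le i\le m$ | The emitters are active iff channel $i$ is fired. |

Apart from the comparators, this control needs only integer weights. A ring of $c$ neurons, started by init, marks the steps. A layer of conjunctions, enabled by the ring only at step 2, and a layer of disjunctions evaluate the transition function. Chains of relay neurons deliver the state and the results at the required steps.

Assume $z_{t,0}=Z_t$ and ignore saturation for the moment. For $k<g$, we have $z_{t,k}=w^kZ_t$, so $|z_{t,k}|<\frac12$ by (3). For $g\le k\le c$,

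$$z_{t,k}=w^{k-c}\Biggl(B\bigl(Z_t-d(\mathbf e(t))\bigr)+B\kappa'\sum_{\substack{i\text{ fired in round }t\\ g(i+2)\le k}}b^{-(i+2)}\Biggr). \tag{4}$$

Since $B\kappa'=\sum_{j\ge0}B^{(t+1)-(t+2^j)}$, the term for channel $i$ adds one to the $i$th echo count of each round $t+2^j$. Thus the large parenthesis in (4) equals $Z_{t+1}$ for $k=c$, and lies in $[0,Z_{t+1}]$ for smaller $k$. Again $|z_{t,k}|<\frac12$. Consequently, saturation never occurs and $z_{t+1,0}=z_{t,c}=Z_{t+1}$, which completes the induction. □

## 4 One Analog Neuron Is Turing Complete

We first show that echoes suffice for universality without any program. The idea is to view the rounds $2^i+2^j$, for $i>j$, as the cells of a triangular grid. Within this grid, each cell hears only its left neighbor and the cell above it. The grid can therefore carry the space-time diagram of a Turing machine.

**Theorem 1.** *For every $|w|>1$, every Turing machine is simulated by a 1ANN with self-loop weight $w$, one weight $\kappa(w)$, and all other weights in $\mathbb Q(w)$. In particular, 1ANNs with weights in $\mathbb Q\cup\{\kappa(2)\}$ decide exactly the recursive languages.*

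*Proof.* We construct an echo automaton with $h=9$ and program $0^\omega$. For this program, (2) gives $\gamma=w/2\in\mathbb Q(w)$.

Channel 1 is fired only in round 0. Thus $e_1(t)=1$ if $t$ is a power of two, and $e_1(t)=0$ otherwise. Channel 2 is fired exactly when $e_1(t)=1$, so $e_2(t)$ is the number of ordered pairs $(i,j)$ with $2^i+2^j=t$. This number is at most 2, and it equals 2 exactly when $t=2^i+2^j$ with $i>j\ge0$. We call this round the *cell* $(i,j)$.

*Row* $i$ consists of the cells $(i,0),\dots,(i,i-1)$, which occur in this order between rounds $2^i$ and $2^{i+1}$. The automaton recognizes the cells from $e_2$ and the row boundaries from $e_1$.

The remaining channels carry data and are fired only in cells. Consider one of them, with echo count $e(t)$. If $t-2^\ell$ is a cell, then $t$ has at most three ones in binary, and one of them is at position $\ell$, $\ell+1$ or $\ell+2$. Hence $e(t)\le9$ in all rounds, and the program is admissible.

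Let $u_{i,j}=1$ if this channel is fired in cell $(i,j)$. Let $u_{i,j}=0$ otherwise, including when there is no such cell. For a cell $t=2^i+2^j$, the number $t-2^\ell$

- has $1+j-\ell$ ones in binary if $\ell<j$,
- has $1+i-\ell$ ones if $j<\ell<i$,
- has a single one if $\ell\in\{i,j\}$, and is negative if $\ell>i$.

It is therefore a cell only for $\ell=j-1$ and for $\ell=i-1>j$. This gives

$$e(2^i+2^j)=u_{i,j-1}+u_{i-1,j}. \tag{5}$$

The automaton remembers $u_{i,j-1}$ and so recovers $u_{i-1,j}$. With enough data channels, a cell holds a letter from any fixed finite alphabet, the blank being coded by zeros. The automaton thus reads row $i-1$, followed by a blank, from left to right while writing row $i$.

We may assume that the given machine $\mathcal M$ has one two-way infinite tape and starts at square 0. Its configuration after $n$ steps is a word of $2n+1$ letters describing the squares $-n,\dots,n$, with the state attached to the scanned square. This word will be written in row $2n+1$.

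Row 1 is written directly. Row $2n+2$ is a copy of row $2n+1$ followed by a blank. While copying, the automaton sees the state of $\mathcal M$. If this is a query state, it makes the same query and remembers the answer. Cell $j$ of row $2n+3$ must describe square $j-n-1$ after $n+1$ steps. This letter is determined by the remembered answer and by the cells $j-2,j-1,j$ of the preceding row, where absent cells are blank. Hence it can be computed with finite memory. Lemma 1 now yields the required 1ANN.

For $w=2$, it follows that every recursive language is decided with weights in $\mathbb Q\cup\{\kappa(2)\}$. Conversely, with such weights every excitation is a polynomial in $\kappa(2)$ with rational coefficients. Since $\kappa(2)$ is computable and transcendental [2], such a value can be effectively compared with 0 and 1. A Turing machine can therefore simulate the network. □

Applied to a universal machine, Theorem 1 gives a fixed 1ANN with an undecidable halting problem. If its weight $\kappa(2)$ is replaced by any rational number, the network becomes a finite automaton, because for $w=2$ the analog states then have a common denominator.

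Since $\{0^n1^n\mid n\ge1\}$ is recursive, Theorem 1 contradicts [13, Theorem 1]. The proof there infers $|1/w|>1$ from the fact that the analog state eventually stays in $(0,1)$. This inference is invalid, because the binary neurons can cancel the expansion. In Lemma 1, we have $|w|>1$ and yet $0<y_1^{(t)}<1$ for all $t\ge1$.

## 5 One Analog Neuron Simulates Circuits in Quasilinear Time

The preceding simulation is exponentially slow. In this section, we use the program as a timetable that makes the simulation efficient and extends it to all languages.

An *infinite circuit* is a sequence of gates $G_1,G_2,\dots$, evaluated in this order, each with at most two arguments among the earlier gates. A gate is either a Boolean function of its arguments, possibly a constant, or a *query gate* with arguments $f,v$. If $f=1$, a query gate makes a query with verdict $v$ and takes the next input bit as its value. If $f=0$, its value is 0. A *wire* leads from each argument to the gate that uses it.

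The bit on a wire will travel through time by a sequence of jumps whose lengths are powers of two. We first route all wires through disjoint time slots, using a greedy form of the two-phase routing of Valiant and Brebner [18]. We then choose the exact round of each jump within its slot so that unwanted echoes are harmless, much as in the greedy construction of Sidon sets.

**Theorem 2.** *For every $|w|>1$, there is a 1ANN $\mathcal U_w(\gamma)$ with self-loop weight $w$, one weight $\kappa(w)$, one adjustable weight $\gamma$, and all other weights in $\mathbb Q(w)$, with the following property. Every infinite circuit is simulated by $\mathcal U_w(\gamma)$ for some $\gamma$, and its first $n$ gates are evaluated within $O(n\log^5n)$ steps. This $\gamma$ has the form (2), where $\pi_0\ldots\pi_t$ is computable in time polynomial in $t$ from the first $O(t)$ gates.*

*Proof.* By Lemma 1, it suffices to construct one echo automaton and, for each circuit, an admissible program.

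*Step 1: Short wires.* We rebuild the circuit in stages, maintaining a *current copy* of each original gate. In stage $n$, each argument of $G_n$ is first *renewed*: we append an identity gate that reads its current copy and becomes the new current copy. Next we append $G_n$, which reads these identity gates and is its own current copy. If $n$ is a power of two, we then renew all of $G_1,\dots,G_n$.

The first $n$ stages contain between $n$ and $5n$ gates. Each gate has at most two outgoing wires, and a copy created in stage $n$ is superseded by stage $2n$. At the cost of a factor 5, we may thus assume that the fan-out is at most two and that every wire from $G_i$ to $G_n$ satisfies $n\le10i$.

*Step 2: The timetable.* Gate $G_n$ is given five *events*, numbered $5n-4,\dots,5n$. In this order, they are the arrivals of its two incoming wires, its evaluation, and the departures of its two outgoing wires. Events for absent wires are idle. Event $\nu$ takes place in round

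$$p_\nu=2^8\sum_{\mu=1}^{\nu+\nu_0}\lceil\log\mu\rceil^5,$$

where $\nu_0$ is a sufficiently large absolute constant. As $\nu+\nu_0\to\infty$,

$$p_\nu\sim2^8(\nu+\nu_0)\log^5(\nu+\nu_0),\qquad p_{\nu+1}-p_\nu\sim2^8\log^5p_\nu. \tag{6}$$

A wire from $G_i$ departs at an event numbered at least $4i$ and arrives at one numbered at most $50i$. By (6), its arrival round is less than 16 times its departure round.

A wire has *class* $k$ if its arrival round lies in $[2^k,2^{k+1})$. Both of its events then lie in

$$I_k=(2^{k-4},2^{k+1}).$$

By (6) and the choice of $\nu_0$, every nonempty class has $k\ge6$, and distinct events in its interval $I_k$ are at least $192k^5$ rounds apart.

We use six channels, assigning channel $1+(k\bmod6)$ to class $k$. Classes sharing a channel are well separated:

$$\tau'<\tau/2\qquad\text{for }\tau\in I_k,\ \tau'\in I_{k'},\ k'\le k-6. \tag{7}$$

*Step 3: Disjoint routes.* Fix a class $k$. Let $F$ be the least power of two with $F\ge4k^2(k+1)^2$, so that $F\le16k^4$. *Frame* $x$ consists of the rounds $xF,\dots,(x+1)F-1$. It begins with $(k+1)^2$ consecutive *slots* $(x,0),(x,1),\dots$ of $4k^2$ rounds each. The frame numbers of distinct events in $I_k$ differ by at least $K=12k$.

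Consider a wire of class $k$. Let $a$ be the frame just after the frame of its departure, and $a'$ the frame just before that of its arrival. Put $\Delta=a'-a\ge1$, and define $\ell\le k$ by $2^{\ell-1}\le\Delta<2^\ell$. For $r\in\{0,\dots,\Delta\}$, let

$$x_j=a+(r\bmod2^j),\qquad x_{2\ell-j}=a'-\bigl((\Delta-r)\bmod2^j\bigr)\qquad\text{for } j=0,\dots,\ell.$$

Both formulas give $x_\ell=a+r$. Moreover, $x_0=a$, $x_{2\ell}=a'$, and every difference $x_{j+1}-x_j$ is zero or a power of two. The *route* of the wire consists of the slots $(x_j,\ell^2+j)$ for $j=0,\dots,2\ell$. Note that $\ell^2+j$ determines both $\ell$ and $j$.

We choose $r$ for one wire after another so that the routes of class $k$ are disjoint. For $j\le\ell$, an earlier route can contain our $j$th slot only if it has the same $\ell$ and its first frame differs from $a$ by less than $2^j$. There are at most $2^{j+1}/K$ such routes. Each excludes at most one residue of $r$ modulo $2^j$, and hence at most $2^{\ell-j}$ values of $r$. The second half of the route is treated in the same way, using last frames and residues of $\Delta-r$. The total number of excluded values is at most

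$$(2\ell+1)\,\frac{2^{\ell+1}}{12k}<2^{\ell-1}\le\Delta,$$

so a suitable $r$ exists.

At its departure, the bit of the wire is put into a one-bit register of the automaton. Whenever $x_{j+1}>x_j$, the bit makes a *jump* of length $D=(x_{j+1}-x_j)F$, which is a power of two. In some *jump round* $\tau$ of the slot $(x_j,\ell^2+j)$, the automaton fires the channel of class $k$ iff the bit is 1, and frees the register. In round $\tau+D$, it loads a register with the echo count of this channel. This round lies in the slot $(x_{j+1},\ell^2+j)$, which immediately precedes the next slot of the route. Between jumps, the bit stays in its register.

*Step 4: Avoiding interference.* We fix the jump rounds class by class in increasing order, and chronologically within each class. For a jump of class $k$ and length $D$, we choose $\tau$ in its slot so that:

(a) $\tau-\tau'$ is not a difference of two powers of two, for any earlier jump round $\tau'$ of class $k$;

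(b) $\tau+D-\tau'$ is not a power of two, for any jump round $\tau'$ of the classes $k-6,k-12,\dots$.

For (a), at most $\binom{k+2}2\le k^2$ positive differences of two powers of two are smaller than $2^{k+1}$. For each of them, the offending $\tau'$ lie in an interval of $4k^2$ rounds. Such an interval meets at most two slots of class $k$, and each slot contains at most one jump round. Hence (a) excludes at most $2k^2$ candidates.

For (b), put $t=\tau+D\in I_k$. By (7), $t/2<t-\tau'\le t$, so the only power of two to avoid is $2^{\lfloor\log t\rfloor}$. This power is the same for all candidates $\tau$, because their values of $t$ lie in one frame $x\ge1$ and $F$ is a power of two. The offending $\tau'$ therefore lie in a single interval of $4k^2$ rounds. The jump rounds on one channel lie in pairwise disjoint slots of length at least 4, so (b) excludes at most $k^2+2$ candidates. Since $3k^2+2<4k^2$, a suitable $\tau$ exists.

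Now fix a channel and any round $t$, and consider the jump rounds $\tau$ on this channel for which $t-\tau$ is a power of two. At most one of them is smaller than $t/2$. Those in $[t/2,t)$ belong to a single class by (7), so there is at most one of them by (a). Thus *every echo count is at most 2*, whatever bits are transported.

Suppose further that $t=\tau+D$ ends a jump of class $k$. No other jump round on this channel contributes to the echo count at $t$. Those of class $k$ are excluded by (a), those of lower classes by (b), and those of higher classes come after $t$ by (7). Thus *every jump delivers its bit correctly*.

*Step 5: The automaton.* A wire occupies a register only

1. during a slot of its route,
2. during the slot immediately preceding such a slot, or
3. between its departure and its first slot, or between its last slot and its arrival.

In any round, at most one wire of a given class is in each situation. For the first two, this holds because the routes are disjoint. For the third, it holds because events are at least $K$ frames apart. A round belongs to at most five intervals $I_k$, so 15 registers suffice for the wires, a free one being taken whenever needed. Two further registers hold the arguments and then the value of the current gate. Two more indicate a query state and its verdict. A query gate is evaluated in the round of its evaluation event and the following round.

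The states of our automaton are the contents of these 19 registers, initially zero. An *instruction* is a table that maps the state, the input bit, and six echo counts from $\{0,1,2\}$ to a new state and a set of fired channels. There are finitely many instructions. We number them $0,\dots,h$, and in round $t$ the automaton executes instruction $\pi_t$. This automaton does not depend on the circuit.

The timetable, routes, jump rounds and register assignments do not depend on the input, so they define a program $\pi$. By Step 4, this program is admissible and evaluates the circuit correctly. Gate $G_n$ is finished by round $p_{5n}=O(n\log^5n)$.

Finally, the first $t$ rounds involve only classes $k<\log t+4$, whose wires arrive before round $32t$. These wires are determined by the first $O(t)$ gates, and all the greedy choices take polynomial time. □

**Corollary 1.**

(i) *Every language $L\subseteq\{0,1\}^*$ is decided by $\mathcal U_w(\gamma)$ for some $\gamma$. If $L$ has circuits of size $C(n)$, the running time is $O(N\log^5N)$, where $N=\sum_{i\le n}(C(i)+2)$. In particular, time $2^nn^{O(1)}$ always suffices.*

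(ii) *For every $\alpha\ge1$, the languages decided in polynomial time by $\alpha$ANNs with real weights are exactly those in* P/poly.

(iii) *Every multitape Turing machine is simulated by $\mathcal U_2(\gamma)$ for some polynomial-time computable $\gamma$, with its first $t$ steps taking $O(t\log^6t)$ steps of the network.*

*Proof.* (i) Concatenate the circuits for the lengths $0,1,2,\dots$. After each of them, place a constant 1 and a query gate that announces its result. The circuit for length $n$ reads the first $n$ query gates. Now apply Theorem 2.

(ii) By (i), one analog neuron suffices for every language in P/poly. The converse is a standard argument (cf. [3, 10]), which we include because our networks contain Heaviside gates.

During the first $T$ steps, every state and excitation is the value of a polynomial in the finitely many weights, with degree $O(T)$ and nonnegative integer coefficients of $O(T)$ bits. These polynomials can be updated in time polynomial in $T$, given the outcomes of the tests $\xi\ge0$ and $\xi\ge1$. For fixed $T$, each of the two tests is a fixed linear threshold function of the polynomially many bits of the coefficients. Every threshold function of $M$ Boolean variables has a representation with integer weights of $O(M\log M)$ bits [8]. The two representations serve as polynomial advice.

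(iii) Regard the machine as reading one bit in every step, which it ignores outside query states, and as reporting whether its new state is a query state and with which verdict. By the theorem of Pippenger and Fischer [9], such a machine is simulated online by a two-tape machine whose head movements are independent of the input, with $t$ steps taking $O(t\log t)$ steps.

This oblivious machine unrolls in polynomial time into a circuit with $O(1)$ gates per step, since the previous visit to each scanned square is known in advance. We supply each input bit by a query gate that reads the preceding report. Theorem 2 gives the time bound, and (2) shows that the first $t$ binary digits of $\gamma$ are computable in time polynomial in $t$. □

## 6 A Non-Expanding Analog Neuron Is Not Universal

In this section, we show that the assumption $|w|>1$ is necessary. We use the context-free language

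$$L_*=\{\mathbf u1\mathbf v10^{|\mathbf v|+1}\mid\mathbf u,\mathbf v\in\{0,1\}^*\}.$$

For $\mathbf x=x_1\dots x_n$ and $1\le j\le n$, we have $\mathbf x10^j\in L_*$ iff $x_{n-j+1}=1$. An acceptor must therefore replay $\mathbf x$ backwards while it reads zeros. We first show that, for $|w|\le1$, a long computation between two queries can end in only finitely many states. The usual argument that non-expanding piecewise affine maps have zero entropy then bounds the number of words that can be replayed.

**Theorem 3.** *No 1ANN with real weights and $|w|\le1$ accepts $L_*$.*

*Proof.* Suppose that $\mathcal N$ is such a network. Every word has an extension in $L_*$, so $\mathcal N$ never stops making queries. If $w=0$, then $\mathcal N$ reaches only finitely many states, although $L_*$ is not regular. Hence $w\ne0$.

The state space $X$ is a disjoint union of $2^{s-1}$ copies of $[0,1]$, one for each state of the binary neurons. Let $Q\subseteq X$ consist of the copies with $y_{\rm nxt}=1$. Let $\Phi:X\to X$ be one step of $\mathcal N$ when every supplied input bit is 0.

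There is a finite set $C\subset X$, containing the endpoints of all copies, with the following property. On each component of $X\setminus C$, called a *piece*, $\Phi$ maps into a single copy, and it is either affine with slope $w$ or constant with its value in $C$. Define

$$E_0=Q\setminus C,\qquad E_{i+1}=\{z\notin Q\cup C\mid\Phi(z)\in E_i\}.$$

Thus $E_i$ consists of the states that first reach $Q$ after $i$ steps and avoid $C$ on the way. These sets are pairwise disjoint, and each is a finite union of open intervals.

We claim that they have finitely many components in total. Each point of $C$ is an endpoint of at most two of these disjoint components. Hence there is $i_0$ such that, for $i>i_0$, the closure of every component $J$ of $E_i$ lies inside a piece. On this piece, $\Phi$ has slope $w$ and $E_i$ coincides with $\Phi^{-1}(E_{i-1})$. Therefore $\Phi(J)$ is a whole component of $E_{i-1}$, and $|J|\ge|\Phi(J)|$. By induction, no component of any $E_i$ is shorter than the shortest component of $E_0,\dots,E_{i_0}$. Since $X$ has finite total length, the claim follows.

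For $z\in Q$, let $\Psi(z)$ be the next state in $Q$ on the orbit of $z$, if there is one. Call a nonempty set $P\cap\Phi^{-1}(J)$ a *regular interval* if $P\subseteq Q$ is a piece and $J$ is a component of some $E_i$. There are finitely many regular intervals, and they are open and disjoint. On each of them, $\Psi$ maps into one copy and is affine with a nonzero slope of absolute value at most 1.

If $z$ lies in no regular interval and $\Psi(z)$ exists, then the orbit from $z$ to $\Psi(z)$ meets $C$. In this case, $\Psi(z)$ belongs to a fixed finite set $Y$.

An *itinerary* of length $j$ is a sequence of regular intervals containing, respectively, $z,\Psi(z),\dots,\Psi^{j-1}(z)$ for some $z$. The nonempty sets $R\cap\Psi^{-1}(R')$, for regular intervals $R,R'$, are finitely many disjoint open intervals. Choose $\delta>0$ below all their lengths. An interval shorter than $\delta$ meets at most two of them, and $\Psi^2$ maps each intersection onto an interval shorter than $\delta$. Covering $Q$ by finitely many such short intervals and iterating, we obtain $O(2^{j/2})$ itineraries of length $j$.

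Now consider the verdicts in the states $\Psi(z),\dots,\Psi^n(z)$. Let $j\le n$ be maximal such that $z,\dots,\Psi^{j-1}(z)$ lie in regular intervals. Their itinerary determines the first $j$ verdicts. If $j<n$, then $\Psi^{j+1}(z)\in Y$ determines the remaining ones. The number of possible verdict sequences is therefore

$$O\Bigl(\sum_{j=0}^n2^{j/2}\Bigr)=O(2^{n/2}).$$

However, the query states reached after the words $\mathbf x1$, for $\mathbf x\in\{0,1\}^n$, must produce all $2^n$ sequences. This is a contradiction for large $n$. □

Combining Theorem 3 with Corollary 1(i), we obtain a dichotomy.

**Corollary 2.** *For a real number $w$, the following are equivalent:*

1. *$|w|>1$;*
2. *every context-free language over $\{0,1\}$ is accepted by a 1ANN with self-loop weight $w$;*
3. *every language over $\{0,1\}$ is accepted by a 1ANN with self-loop weight $w$.*

## 7 Conclusion

We have shown that one analog neuron is universal exactly when its self-loop is expanding. One fixed computable constant makes 1ANNs Turing complete, and one further real weight gives every language, with a running time quasilinear in the size of the simulated circuit. For real weights and the offline protocol, additional analog neurons thus change neither the class of accepted languages nor the class decided in polynomial time.

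The main remaining question concerns 1ANNs with purely rational weights. They are not universal for $|w|\le1$ by Theorem 3, and they are finite automata for integer $w$. For non-integer $|w|>1$, such as $w=\frac32$, the argument of [13] does not apply. Our construction does not settle this case either, since $\kappa(w)$ is transcendental for every algebraic $w$ with $|w|>1$ [6] (see also [1]).

It is also open whether the single constant $\kappa(2)$ allows a simulation of Turing machines with polynomial slowdown. Finally, our simulations are offline. The lower bound for online 1ANNs in [16] is derived from the theorem refuted here, so it needs to be reexamined.
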